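\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Alt}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}

\title{Approval Voting with Unknown Size Weights: Order Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When approval ballots are neutral noisy signals about a correct alternative, the maximum likelihood rule weights each ballot according to its size. The weights depend on the noise, which is rarely known. We ask what it costs to do without them on a single question, and what is gained by knowing only that smaller ballots deserve more weight. With $m$ alternatives and weak signals, the fraction of the optimal error exponent that can be guaranteed is exactly $1-2/m$ for arbitrary weights, and exactly $1-1/m$ for nonnegative weights, whether or not they decrease. The order of the weights matters instead for the number of voters, which we determine up to absolute constants. If the information in a ballot is at least inverse polynomial in $m$, unknown decreasing nonnegative weights cost only a constant factor, whereas unknown nonnegative weights can cost a factor of order $\sqrt{m/\ln m}$. The rules that achieve these bounds combine binomial tail probabilities across ballot sizes.
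\end{abstract}

\section{Introduction}

A group of voters faces a question with one correct answer among $m$ alternatives, and each voter approves the answers that she finds plausible. \citet{ALY22} showed that, if the noise treats all alternatives alike, the most likely answer is the winner of a \emph{size approval rule}: a ballot of size $k$ gives $w_k$ points to each alternative it contains. They characterized the noise models for which $w_k$ decreases with $k$, and found evidence in annotation data that smaller ballots are indeed more reliable.

To apply this result one has to pick a noise model, and the choice has consequences. The Hamming distance gives constant weights, the Jaccard distance gives $w_k=1/k$, and any choice made in advance can waste nearly all the information in the ballots (Example~\ref{ex:fixed}). With a single question, there is no track record from which to estimate the weights. So we ask: \emph{what does it cost not to know the weights, and how much of that cost is saved by knowing only that they decrease?}

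We measure the information in a ballot by the squared Hellinger distance $h$ between its distributions under two different ground truths. With $n$ voters and known weights, the best error probability is $(1-h)^{n+o(n)}$. The table gives our answers, where $\delta$ is the error allowed and $L=\ln(m/\delta)$. Each entry is a worst case over the models with information at least $h$, and comes with a matching lower bound for all rules.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
What is known & Exponent$/h$, as $h\to0$ & Voters, up to absolute constants\\
\hline
the weights & $1$ & $L/h$\\
$w_1\ge\dots\ge w_{m-1}\ge0$ & $1-1/m$ & $\big(L+\sqrt{L\min\{m,\ln(1/h)\}}\,\big)/h$\\
$w_1,\dots,w_{m-1}\ge0$ & $1-1/m$ & $\big(L+\min\{\sqrt{mL},\,L/h\}\big)/h$\\
nothing & $1-2/m$ & (left open)\\
\hline
\end{tabular}
\end{center}

The order of the weights is thus of no use for the first-order exponent, but it can save many voters. For $h=1/m$ and constant $\delta$, decreasing weights require $\Theta(m\ln m)$ voters, as if they were known. Weights that are merely nonnegative require $\Theta(m^{3/2}\sqrt{\ln m})$.

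Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:framework} sets up the model. Section~\ref{sec:fisher} introduces two rules and bounds their error for every $n$. Section~\ref{sec:exponent} determines the exponents, and Section~\ref{sec:voters} the number of voters. Section~\ref{sec:conclusion} discusses the limits of the results.

\section{Related Work}\label{sec:related}

\paragraph{Epistemic social choice}
Size approval rules are due to \citet{AV09}. \citet{ALY22} give them an epistemic justification and estimate a voter's competence from the size of her ballot. The resulting weights are again a fixed function of the size. Their multi-winner sequel \citep{ALY22b} estimates noise parameters through local maxima of the likelihood. \citet{PS15} and \citet{CM17} study approval ballots generated from a ground truth ranking. \citet{CPS16} ask how many votes a rule needs, and both they and \citet{CKKK20} look for rules that are accurate in the limit for a whole family of noise models. We are not aware of earlier bounds comparing a rule that ignores the size weights with one that knows them.

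\paragraph{Crowdsourcing}
Unknown competences are usually learned from answers to many questions \citep{GZ13,BC17}. The closest work is that of \citet{SBW21}, whose WAN estimator uses a known ordering of the workers and is minimax optimal up to logarithmic factors on a collection of binary questions. In our setting there is one question, and the ordering is supplied by the ballot sizes.

\paragraph{Hypothesis testing}
Our rules use the method of \citet{Fisher32} for combining $p$-values, in the discrete form of \citet{Lancaster49}. Its asymptotic efficiency for testing a null hypothesis is classical \citep{LF73}; see also \citet{AW15}. For detecting a Gaussian mean in dimension $d$ with constant error, the squared minimax radius has order $\sqrt d$ for the orthant and $\sqrt{\ln d}$ for the monotone cone \citep{WWG19}. Theorem~\ref{thm:voters} shows a similar contrast for selecting among $m$ dependent candidates from discrete ballots, with the exact order in $m$, $h$ and $\delta$ together. For finding one outlier among $m$ independent sequences, \citet{LNV14} show that ignorance of the distributions has a cost in the exponent, and that for fixed distributions this cost vanishes as $m\to\infty$. We obtain the exact first-order cost in the voting model, for every $m$.

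Our proofs borrow the argument behind the guessing inequalities of \citet{Arikan96} and \citet{Boztas97}, the geometric grouping of \citet{Birge87}, the penalized likelihood of \citet{FM02}, and the second moment method \citep{IS03}.

\section{Framework}\label{sec:framework}

Let $\Alt$ be a set of $m\ge3$ alternatives. A ballot is a subset of $\Alt$ whose size $k$ lies in $\{1,\dots,m-1\}$. Put
\[
\kappa_k=k/m,\qquad Z_k(u)=1-\kappa_k+\kappa_ke^u .
\]
For a distribution $s$ on sizes, let $U(A)=s_{|A|}/\binom m{|A|}$ be the law of an uninformative ballot.

\begin{definition}[Neutral Noise Model]
A model $P=(s,w)$ consists of a size distribution $s$ and weights $w_1,\dots,w_{m-1}$. If the ground truth is $a$, the $n$ ballots are independent with law
\[
P_a(A)=U(A)\,\frac{e^{w_k\ind\{a\in A\}}}{Z_k(w_k)},\qquad k=|A|.
\]
\end{definition}

A ballot of size $k$ contains the ground truth with probability $\alpha_k=\kappa_ke^{w_k}/Z_k(w_k)$. We allow $w_k=\pm\infty$, meaning $\alpha_k\in\{0,1\}$. Every neutral ballot distribution has this form, and its maximum likelihood rule is the size approval rule with weights $w$. In the notation of \citet{ALY22}, a Mallows model has $w_k=\Delta\psi_d(k)\ln(1/\phi)$.

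We write $\cN$ for the class of all models, $\cP$ for those with $w\ge0$, and $\cD$ for those with $w_1\ge\dots\ge w_{m-1}\ge0$. Voters of unequal reliability are covered if their individual models are drawn independently from a population. The ballots then follow the average model, which is in $\cP$ whenever the individual models are.

A \emph{rule} maps profiles to alternatives, possibly at random. Its error $\err_n(P)$ is the largest probability, over the ground truths, of a wrong output. The \emph{information} of $P$ is
\[
h(P)=1-\sum_A\sqrt{P_a(A)P_b(A)}\qquad(a\ne b).
\]
The maximum likelihood rule satisfies $\err_n(P)\le(m-1)(1-h(P))^n$ by the Bhattacharyya bound. Since $P_a$ and $P_b$ are exchanged by a symmetry, their Chernoff information is $-\ln(1-h(P))$, so no rule has a better exponent \citep{Chernoff52}.

For a ballot of size $k$, let $Y_a(A)=(\ind\{a\in A\}-\kappa_k)/\sqrt{\kappa_k(1-\kappa_k)}$. If $A$ is uniform among the ballots of size $k$, then
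\begin{equation}\label{eq:Y}
\E Y_a=0,\qquad \E Y_a^2=1,\qquad \E Y_aY_b=-\tfrac1{m-1}\quad(a\ne b).
\end{equation}
Finally, put $D_k(u)=\ln Z_k(u)-2\ln Z_k(u/2)$.

\begin{proposition}\label{prop:basic}
Let $\rho(P)=1-(1-\frac2m)h(P)$. For all $P,P'\in\cN$ and $a\ne b$:
\begin{enumerate}
\item[(i)] $\sum_ks_ke^{-D_k(w_k)}=1-(1-\frac1m)h(P)$;
\item[(ii)] $h(P)\ge\sum_ks_k(\alpha_k-\kappa_k)^2$;
\item[(iii)] $\sum_A\sqrt{P_a(A)P'_b(A)}\le\sqrt{\rho(P)\rho(P')}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define
\[
\sigma_k=\sqrt{\alpha_k\kappa_k}+\sqrt{(1-\alpha_k)(1-\kappa_k)},\qquad
\tau_k=\sqrt{\alpha_k(1-\kappa_k)}-\sqrt{\kappa_k(1-\alpha_k)}.
\]
Then $\sigma_k^2+\tau_k^2=1$ and $\sigma_k^2=e^{-D_k(w_k)}$. Checking the cases $a\in A$ and $a\notin A$ gives $\sqrt{P_a}=\sqrt U\,(\sigma_k+\tau_kY_a)$ on ballots of size $k$. By \eqref{eq:Y},
\begin{equation}\label{eq:aff}
\sum_A\sqrt{P_a(A)P'_b(A)}=\sum_k\sqrt{s_ks'_k}\Big(\sigma_k\sigma'_k-\frac{\tau_k\tau'_k}{m-1}\Big).
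\end{equation}
Taking $P'=P$ yields $\sum_ks_k\tau_k^2=(1-\frac1m)h(P)$, which is (i). For (ii), note that $\alpha_k-\kappa_k$ equals $\tau_k$ times $\sqrt{\alpha_k(1-\kappa_k)}+\sqrt{\kappa_k(1-\alpha_k)}$, and that this factor is at most $1$. For (iii), apply Cauchy--Schwarz to \eqref{eq:aff} and use $\sum_ks_k(\sigma_k^2+\tau_k^2/(m-1))=\rho(P)$.
\end{proof}

\begin{example}[Fixed Weights]\label{ex:fixed}
Consider a size approval rule with fixed weights $c$, where $c_1,c_2>0$. (Otherwise it fails on models in $\cD$ with a single ballot size.) Suppose each voter approves just the ground truth with probability $h$, and a uniformly random pair otherwise. This model is in $\cD$ and has information $h$. Let $W$ be the contribution of one ballot to the lead of the ground truth over a given rival, and let $q=(m-2)/\binom m2$. For all $t$,
\[
\E e^{-tW}\ge1-thc_1+(1-h)qc_2^2t^2\ge1-\frac{h^2c_1^2}{4(1-h)qc_2^2}.
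\]
By Cram\'er's theorem, the error exponent of the rule is $O(h^2)$ as $h\to0$. This is a vanishing fraction of the optimum.
\end{example}

\section{Nonnegative Weights and Fisher Rules}\label{sec:fisher}

We divide the ballots into groups according to their sizes. In each group, an alternative earns points according to how unlikely its number of approvals would be by chance.

Consider a group $G$ of ballots with sizes $k_i$, $i\in G$. Let $T(x)$ be the probability that a sum of independent Bernoulli$(\kappa_{k_i})$ variables is at least $x$. If $X_c$ ballots of $G$ approve $c$, we define
\[
S_G(c)=\frac1{T(X_c)-T(X_c+1)}\int_{T(X_c+1)}^{T(X_c)}\ln\frac1p\,dp .
\]

\begin{definition}[Fisher Rules]
Both rules below elect an alternative that maximizes $S(c)=\sum_GS_G(c)$, with ties broken arbitrarily.

The \emph{Fisher rule} forms one group for each ballot size.

The \emph{pooled Fisher rule} with ratio $\gamma>1$ merges consecutive sizes. Let $N_k$ be the number of ballots of size $k$, and let $V_k=\sum_{j\le k}N_j\,j(m-j)$, with $V_0=0$. Sizes $k$ with the same value of $\lfloor\log_\gamma V_{k-1}\rfloor$ form a group, where $\log_\gamma0=-\infty$.
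\end{definition}

The scores can be computed with polynomially many arithmetic operations and logarithms. They use no information about the model.

\begin{example}
If all ballots have different sizes, the Fisher rule acts as the size-decreasing approval rule with weights $\ln(m/k)/(1-k/m)$. In general the rule is not linear, and a size class has more influence when its ballots agree with each other.
\end{example}

The next lemma is the main estimate. Its first factor is $1+O(\lambda^2)$ for small $\lambda$, which will give the number of voters. Its second factor will give the exponent as $\lambda\to1$.

\begin{lemma}\label{lem:group}
Let $a$ be the ground truth and $b\ne a$. Condition on the ballot sizes, and suppose that $w_{k_i}\ge u\ge0$ for all $i\in G$, with $u$ finite. Then for every $\lambda\in(0,1)$,
\[
\E\,e^{\lambda(S_G(b)-S_G(a))}\le(1-\lambda^2)^{-3}e^{-\lambda D},\qquad\text{where }D=\sum_{i\in G}D_{k_i}(u).
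\]
\end{lemma}

\begin{proof}
Given the ballots, draw $p_c$ uniformly from $[T(X_c+1),T(X_c)]$, independently for $c=a,b$. By Jensen's inequality it suffices to bound $\E(p_a/p_b)^\lambda$. Write $\E_t$ for the expectation when every ballot of $G$ has weight $t$. Under $\E_0$, each $p_c$ is uniform on $[0,1]$.

\emph{Monotonicity.} Whatever its weight, a ballot of size $k$ contains $b$ with probability $\frac{k-1}{m-1}$ given that it contains $a$, and with probability $\frac k{m-1}$ given that it does not. There is therefore a coupling in which raising the weights can only increase $X_a$ and decrease $X_b$. Consequently $\E(p_a/p_b)^\lambda\le\E_u(p_a/p_b)^\lambda$, and
\begin{equation}\label{eq:pb}
\E_t\,p_b^{-\mu}\le\E_0\,p_b^{-\mu}=\frac1{1-\mu}\qquad(t\ge0,\ 0<\mu<1).
\end{equation}

\emph{The $p$-value of the ground truth.} The density of $\E_u$ with respect to $\E_0$ is $e^{uX_a}/\prod_iZ_{k_i}(u)$. Almost surely it equals $g(p_a)$ for a nonincreasing function $g$. For $\mu\in(0,1)$, put $F_\mu(p)=\int_0^pg^{1/(1+\mu)}$. Since $F_\mu(p)\ge p\,g(p)^{1/(1+\mu)}$, we have
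\begin{equation}\label{eq:guess}
p^\mu g(p)\le F_\mu(p)^\mu\,g(p)^{1/(1+\mu)}.
\end{equation}
The function $\ln Z_k$ is convex, and $\frac u{1+\mu}=\frac{2\mu}{1+\mu}\cdot\frac u2+\frac{1-\mu}{1+\mu}\cdot u$. Hence
\begin{equation}\label{eq:F}
F_\mu(1)^{1+\mu}=\prod_{i\in G}\frac{Z_{k_i}(u/(1+\mu))^{1+\mu}}{Z_{k_i}(u)}\le e^{-\mu D}.
\end{equation}

\emph{If $\lambda\le2/5$:} take $\mu=2\lambda$. The right side of \eqref{eq:guess} is $F_\mu^\mu F_\mu'$, so integrating gives $\E_up_a^\mu\le e^{-\mu D}/(1+\mu)$. By Cauchy--Schwarz and \eqref{eq:pb},
\[
\E_u(p_a/p_b)^\lambda\le(1-4\lambda^2)^{-1/2}e^{-\lambda D}.
\]
It remains to note that $(1-x)^6\le1-4x$ on $[0,0.16]$. This holds at both ends, and the left side is convex.

\emph{If $\lambda>2/5$:} take $\mu=\lambda$. The function $g(p_a)^{1/(1+\lambda)}/F_\lambda(1)$ is the density of $\E_{u/(1+\lambda)}$ with respect to $\E_0$. By \eqref{eq:guess}, \eqref{eq:F} and \eqref{eq:pb},
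\[
\E_u(p_a/p_b)^\lambda=\E_0\big[p_a^\lambda g(p_a)p_b^{-\lambda}\big]
\le F_\lambda(1)^{1+\lambda}\,\E_{u/(1+\lambda)}\,p_b^{-\lambda}\le\frac{e^{-\lambda D}}{1-\lambda}.
\]
Finally $(1-\lambda^2)^3\le1-\lambda$, because $(1-\lambda)^2(1+\lambda)^3$ is below $1$ at $2/5$ and decreases on $[1/5,1]$.
\end{proof}

\begin{theorem}\label{thm:fisher}
For every $n$ and every $\lambda\in(0,1)$, the bound
\[
\err_n(P)\le(m-1)\,(1-\lambda^2)^{-3K}\Big(1-\big(1-\tfrac1m\big)h(P)\Big)^{\lambda n/\gamma}
\]
holds in the following two cases:
\begin{enumerate}
\item[(i)] for the Fisher rule and all $P\in\cP$, with $\gamma=1$ and $K=m-1$;
\item[(ii)] for the pooled Fisher rule with ratio $\gamma$ and all $P\in\cD$, with $K=\min\{m-1,\,2+\log_\gamma(nm^2)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both sides are continuous in $(s,\alpha)$, so we may assume that the weights are finite. Condition on the ballot sizes. The groups are then fixed and independent, and there are at most $K$ of them, since each $V_k$ is $0$ or lies in $[1,nm^2]$. Let $u_k$ be the smallest weight in the group of size $k$. We claim that
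\begin{equation}\label{eq:pool}
\sum_kN_kD_k(u_k)\ge\frac1\gamma\sum_kN_kD_k(w_k).
\end{equation}
In case (i) this is an equality. In case (ii), put $d_k=k(m-k)$. From $(\ln Z_k)''(x)=\kappa_k(1-\kappa_k)e^x/Z_k(x)^2$ we get
\[
\frac{D_k(u)}{d_k}=\frac1{m^2}\int_0^{u/2}\!\!\int_0^{u/2}\frac{e^{x+y}}{Z_k(x+y)^2}\,dx\,dy .
\]
For $u\ge0$, this is nondecreasing in $u$ and nonincreasing in $k$. So $R_k=D_k(w_k)/d_k$ is nonnegative and nonincreasing in $k$. Set $R_m=0$.

Each group is an interval of sizes $\{r,\dots,q\}$. For $k$ in this interval we have $u_k=w_q$, and thus $D_k(u_k)\ge d_kR_q$. Also $V_t\le\gamma V_{r-1}$ for $r\le t<q$, by the definition of the groups. Therefore
\begin{align*}
\sum_{k=r}^qN_k\big(D_k(w_k)-D_k(u_k)\big)&\le\sum_{k=r}^qN_kd_k(R_k-R_q)
=\sum_{t=r}^{q-1}(R_t-R_{t+1})(V_t-V_{r-1})\\
&\le\Big(1-\frac1\gamma\Big)\sum_{t=r}^{q-1}(R_t-R_{t+1})V_t .
\end{align*}
Summing over the groups and using $\sum_{t=1}^{m-1}(R_t-R_{t+1})V_t=\sum_kN_kD_k(w_k)$ proves \eqref{eq:pool}.

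Let $a$ be the ground truth and $b\ne a$. Markov's inequality, Lemma~\ref{lem:group} and \eqref{eq:pool} bound the conditional probability of $S(b)\ge S(a)$ by
\[
(1-\lambda^2)^{-3K}\exp\Big(-\frac\lambda\gamma\sum_kN_kD_k(w_k)\Big).
\]
The sizes are independent with law $s$, so the mean of the exponential is
\[
\Big(\sum_ks_ke^{-\lambda D_k(w_k)/\gamma}\Big)^n\le\Big(\sum_ks_ke^{-D_k(w_k)}\Big)^{\lambda n/\gamma},
\]
by concavity. Proposition~\ref{prop:basic}(i) and a union bound over $b$ finish the proof.
\end{proof}

For $n\ge2$, the choice $\lambda^2=1-1/n$ shows that the Fisher rule satisfies, for all $P\in\cP$,
\begin{equation}\label{eq:rate}
\err_n(P)\le(m-1)\,n^{3(m-1)}\Big(1-\big(1-\tfrac1m\big)h(P)\Big)^{n-1}.
\end{equation}

\section{The Price in the Error Exponent}\label{sec:exponent}

We first drop the assumption on signs. Negative weights arise, for instance, in the Condorcet model of \citet{ALY22} when competences fall below $1/2$.

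\begin{theorem}\label{thm:signed}
There is a rule such that, for all $n$ and all $P\in\cN$,
\[
\err_n(P)\le(n+1)^{m^2}\Big(1-\big(1-\tfrac2m\big)h(P)\Big)^n.
\]
\end{theorem}

\begin{proof}
The \emph{type} of a profile $\mathbf A$ records, for each size, the number of ballots of that size and how many of them approve each alternative. There are at most $(n+1)^{m^2}$ types, and all likelihoods depend on $\mathbf A$ only through its type. For each type, fix a pair $(b,P')\in\Alt\times\cN$ that maximizes $(P'_b)^n(\mathbf A)/\rho(P')^n$, and let the rule output $b$. A maximizer exists because $(s,\alpha)$ ranges over a compact set and $\rho\ge2/m$.

Let the true pair be $(a,P)$, and consider a type whose chosen pair $(b,P')$ has $b\ne a$. Every profile of this type satisfies
\[
P_a^n(\mathbf A)\le\Big(\frac{\rho(P)}{\rho(P')}\Big)^{n/2}\sqrt{P_a^n(\mathbf A)\,(P'_b)^n(\mathbf A)}.
\]
By Proposition~\ref{prop:basic}(iii), the sum of the right side over all profiles is at most $\rho(P)^n$. Now add over the types.
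\end{proof}

All our lower bounds use the following models. Fix $s$. For a vector $z$, let $P^z$ be the model with $\alpha_k=\kappa_k+(1-\kappa_k)z_k$. When $z_k\in[0,1]$, this means that a ballot of size $k$ is forced to contain the ground truth with probability $z_k$, and is uniform otherwise. The weights satisfy
\[
e^{w_k}=1+\frac{z_k}{\kappa_k(1-z_k)}.
\]
So $P^z\in\cP$ if $z\ge0$, and $P^z\in\cD$ if moreover $z$ is nonincreasing. We have $P^z_a=U(1+f^z_a)$, where $f^z_a=z_k\sqrt{(1-\kappa_k)/\kappa_k}\;Y_a$ on ballots of size $k$. By \eqref{eq:Y}, $f_a^z$ has mean zero under $U$, and for $a\ne b$,
\begin{equation}\label{eq:kernel}
\E_Uf^z_af^{z'}_a=\langle z,z'\rangle,\qquad
\E_Uf^z_af^{z'}_b=-\frac{\langle z,z'\rangle}{m-1},\qquad
\text{where }\langle z,z'\rangle=\sum_ks_kz_kz'_k\frac{1-\kappa_k}{\kappa_k}.
\end{equation}

For a class $\cC$, the best exponent that can be guaranteed at information $h$ is
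\[
E(\cC,h)=\sup_{\text{rules}}\ \inf_{P\in\cC,\ h(P)\ge h}\ \liminf_{n\to\infty}\,-\frac1n\ln\err_n(P).
\]

\begin{theorem}\label{thm:exponent}
For every $m\ge3$,
\[
\lim_{h\to0}\frac{E(\cD,h)}h=\lim_{h\to0}\frac{E(\cP,h)}h=1-\frac1m,\qquad
\lim_{h\to0}\frac{E(\cN,h)}h=1-\frac2m .
\]
\end{theorem}

\begin{proof}
These values are achieved by \eqref{eq:rate} and Theorem~\ref{thm:signed}. Since $\cD\subseteq\cP$, it remains to bound $E(\cD,h)$ and $E(\cN,h)$ from above.

Take $z,z'$ with $\langle z,z\rangle=\langle z',z'\rangle=1$ and a small $\eta>0$. Put $P=P^{\eta z}$, $P'=P^{\eta z'}$ and $Q=(P_a+P'_b)/2$, where $a\ne b$. Under $Q^n$, any rule has probability at least $1/2$ of not outputting $a$, or probability at least $1/2$ of not outputting $b$. One of these cases occurs for infinitely many $n$. In the first case, a change of measure and the law of large numbers give $\err_n(P)\ge e^{-n\KL(Q\|P_a)-o(n)}$ for those $n$. The second case is the same with $P'_b$. So, on one of the two models, the exponent of the rule is at most $\max\{\KL(Q\|P_a),\KL(Q\|P'_b)\}$.

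As $\eta\to0$, second-order expansions and \eqref{eq:kernel} give
\begin{align*}
h(P)\sim h(P')&\sim\frac{\eta^2}8\,\E_U(f^z_a-f^z_b)^2=\frac{\eta^2}4\cdot\frac m{m-1},\\
\KL(Q\|P_a)\sim\KL(Q\|P'_b)&\sim\frac{\eta^2}8\,\E_U(f^z_a-f^{z'}_b)^2=\frac{\eta^2}4\cdot\frac{m-1+\langle z,z'\rangle}{m-1}.
\end{align*}
Choose $\eta$ so that $\min\{h(P),h(P')\}=h$. For any class $\cC$ that contains both models for all small $\eta$, we obtain
\[
\limsup_{h\to0}\frac{E(\cC,h)}h\le\frac{m-1+\langle z,z'\rangle}m .
\]
For $\cN$, take $z'=-z$. For $\cD$, take $s_1=\varepsilon$ and $s_2=1-\varepsilon$, with $z$ proportional to $(1,0,\dots,0)$ and $z'$ proportional to $(1,\dots,1)$. Then
\[
\langle z,z'\rangle^2=\frac{\varepsilon(m-1)}{\varepsilon(m-1)+(1-\varepsilon)(m-2)/2},
\]
which tends to $0$ with $\varepsilon$.
\end{proof}

\paragraph{Interpretation:}
For weak signals and very small error, the Fisher rule matches the maximum likelihood rule once it has $m/(m-1)$ times as many voters, and no rule can guarantee a smaller ratio. The hard case opposes two accounts of one profile. Either a few singleton ballots are reliable and point to $a$, or the many larger ballots are slightly reliable and point to $b$. Both accounts have decreasing weights, which is why the order does not help.

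\section{The Price in the Number of Voters}\label{sec:voters}

Let $n(\cC,h,\delta)$ be the least $n$ for which some rule has $\err_n(P)\le\delta$ for every $P\in\cC$ with $h(P)\ge h$. The rule may depend on $h$ and $\delta$.

\begin{theorem}\label{thm:voters}
Let $m\ge3$, $0<h\le1/36$, $0<\delta\le1/4$ and $L=\ln(m/\delta)$. With absolute implied constants,
\[
n(\cP,h,\delta)=\Theta\bigg(\frac{L+\min\{\sqrt{mL},\,L/h\}}h\bigg),\qquad
n(\cD,h,\delta)=\Theta\bigg(\frac{L+\sqrt{L\min\{m,\ln(1/h)\}}}h\bigg).
\]
The first bound is attained by the Fisher rule or by standard approval voting, whichever has the better guarantee. The second is attained by the pooled Fisher rule with ratio $2$. If the model is known, the worst-case number of voters is $\Theta(L/h)$.
\end{theorem}

\subsection{Upper Bounds}

\begin{proof}[Proof of the upper bounds]
The case of a known model follows from the Bhattacharyya bound.

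For $\lambda\le1/2$ and $\gamma\le2$, Theorem~\ref{thm:fisher} bounds the error by $m\exp(4K\lambda^2-\lambda nh/3)$. Take $\lambda=\frac12\min\{1,\sqrt{L/K}\}$, so that $4K\lambda^2\le L$. The error is then at most $\delta$ as soon as
\begin{equation}\label{eq:suff}
nh\ge12\max\{L,\sqrt{KL}\}.
\end{equation}

\emph{The class $\cP$.} With $K=m-1$, the Fisher rule needs $O((L+\sqrt{mL})/h)$ voters. Now consider standard approval voting. The expected lead per ballot of the ground truth $a$ over $b$ is
\[
\sum_{A\ni a,\ A\not\ni b}\big(P_a(A)-P_b(A)\big).
\]
Since $w\ge0$, this is the total variation distance $1-\sum_A\min\{P_a(A),P_b(A)\}$, which is at least $h$. By Hoeffding's inequality the error is at most $me^{-nh^2/2}$, so $O(L/h^2)$ voters also suffice.

\emph{The class $\cD$.} Let $H=\min\{m,\ln(1/h)\}$ and $n=\lceil C(L+\sqrt{LH})/h\rceil$, with $C\ge3$. If $H=m$, then $K\le H$. Otherwise $K\le2+\log_2(nm^2)=O(\ln C+L+H)$. In both cases the right side of \eqref{eq:suff} is $O(\sqrt{\ln C})\,(L+\sqrt{LH})$. So \eqref{eq:suff} holds for a large enough absolute constant $C$.
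\end{proof}

\subsection{Lower Bounds}

Call a size $k$ \emph{central} if $m/3\le k\le2m/3$. The number $m_0$ of central sizes is at least $m/4$. From now on, $s$ is supported on central sizes. Writing $(z,z')=\sum_ks_kz_kz'_k$, we have for $z,z'\ge0$, by \eqref{eq:kernel} and Proposition~\ref{prop:basic}(ii),
\begin{equation}\label{eq:central}
\langle z,z'\rangle\le2(z,z'),\qquad h(P^z)\ge(z,z)/9.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $z$ be a random vector with finitely many values in $[0,\frac12]^{m-1}$, let $z'$ be an independent copy, and put $\chi=\ln\E\,e^{n\langle z,z'\rangle}$. If some rule has $\err_n(P^z)\le\delta\le1/4$ for every value of $z$, then $\chi\ge L/20$.
\end{lemma}

\begin{proof}
Let $\Lambda_a=\E_z\prod_{i=1}^n(1+f^z_a(A_i))$ be the density, with respect to $U^n$, of the profile when the ground truth is $a$ and $z$ is random. Expectations involving the $\Lambda$'s are taken under $U^n$. For $a\ne b$, we claim that
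\begin{equation}\label{eq:moments}
\E\Lambda_a^2\le e^\chi,\qquad\E\Lambda_a\Lambda_b\ge e^{-\chi},\qquad\E\Lambda_a^2\Lambda_b\le e^\chi .
\end{equation}
By \eqref{eq:kernel}, $\E\Lambda_a^2=\E(1+\langle z,z'\rangle)^n$, which gives the first bound. Since $0\le\langle z,z'\rangle\le1/2$,
\[
\E\Lambda_a\Lambda_b=\E\Big(1-\frac{\langle z,z'\rangle}{m-1}\Big)^n\ge\E e^{-n\langle z,z'\rangle}\ge e^{-\chi},
\]
where the last step is Jensen's inequality. For the third bound, fix three values $z,z',z''$ and consider one ballot of a given size. The product $(1+f^z_a)(1+f^{z'}_a)$ is a nondecreasing function of $\ind\{a\in A\}$. The factor $1+f^{z''}_b$ is a nondecreasing function of $\ind\{b\in A\}$ with mean $1$. The two indicators are negatively correlated, so this factor cannot increase the mean of the product. Averaging over sizes and multiplying over ballots gives $\E\Lambda_a^2\Lambda_b\le\E\Lambda_a^2$.

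Under $U^n$, some alternative $a$ is elected with probability at most $1/m$. By Cauchy--Schwarz, $(1-\delta)^2\le\E\Lambda_a^2/m$, so $e^\chi\ge9m/16$.

Next, let $\Lambda_-$ and $\Lambda_+$ be the minimum and maximum of $\Lambda_a$ and $\Lambda_b$. Every output is wrong for $a$ or for $b$, so $\E\Lambda_-\le2\delta$. By \eqref{eq:moments} and Cauchy--Schwarz,
\[
e^{-2\chi}\le(\E\Lambda_-\Lambda_+)^2\le\E\Lambda_-\cdot\E\big[\Lambda_-\Lambda_+^2\big]
\le2\delta\cdot\E\big[\Lambda_a^2\Lambda_b+\Lambda_a\Lambda_b^2\big]\le4\delta e^\chi .
\]
Thus $e^{3\chi}\ge1/(4\delta)$. Multiplying the two estimates, $e^{4\chi}\ge9m/(64\delta)\ge(m/\delta)^{1/5}$, because $m/\delta\ge12$ and $12^{4/5}>64/9$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Suppose that $n$ voters suffice. First take the constant vector $z_k=3\sqrt h\le1/2$. The single model $P^z$ is in $\cD$. By \eqref{eq:central}, it has information at least $h$, and $\chi\le18nh$. Lemma~\ref{lem:lower} gives
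\begin{equation}\label{eq:base}
nh\ge L/360,
\end{equation}
even for a rule that knows the model.

\emph{A general construction.} Let $\ell,t\ge1$ be integers and $d=\ell t$. Suppose that $v_1,\dots,v_d$ are nonnegative vectors with $(v_j,v_j)=1$ and $\sum_l(v_j,v_l)\le3$ for all $j$. Split $\{1,\dots,d\}$ into $\ell$ blocks of $t$ indices. Form a set $J$ by choosing one index from each block, uniformly and independently, and put
\[
z=3\sqrt{h/\ell}\,\sum_{j\in J}v_j .
\]
Then $(z,z)\ge9h$, so $h(P^z)\ge h$. Assume that $z\le1/2$ and that $P^z$ lies in the class under study, for every $J$.

Let $\beta=18nh/\ell$. Fix the set $J'$ that defines $z'$, and put $y_j=\sum_{l\in J'}(v_j,v_l)$. Then $0\le y_j\le3$ and $\sum_jy_j\le3\ell$. By \eqref{eq:central}, $n\langle z,z'\rangle\le\beta\sum_{j\in J}y_j$. If $\beta\le1/3$, the inequality $e^x\le1+2x$ on $[0,1]$ gives
\[
\E_J\,e^{n\langle z,z'\rangle}\le\prod_{\text{blocks }B}\Big(1+\frac{2\beta}t\sum_{j\in B}y_j\Big)\le e^{6\beta\ell/t}=e^{108\,nh/t}.
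\]
So either $\beta>1/3$, or $108\,nh/t\ge L/20$ by Lemma~\ref{lem:lower}. In both cases,
\begin{equation}\label{eq:general}
nh\ge\min\{\ell,\,tL\}/2160 .
\end{equation}

\emph{The class $\cP$.} If $m_0<L$, then $\sqrt{mL}\le2L$ and \eqref{eq:base} is enough. Otherwise take
\[
t=\Big\lfloor\min\Big\{\sqrt{m_0/L},\ \frac1{36h}\Big\}\Big\rfloor\ge1,\qquad\ell=\lfloor m_0/t\rfloor\ge tL/2 .
\]
Let $s$ be uniform on $d=\ell t$ central sizes $k_1<\dots<k_d$, and let $v_j(k)=\sqrt d\,\ind\{k=k_j\}$. These vectors are orthonormal, and $0\le z\le3\sqrt{ht}\le1/2$. So \eqref{eq:general} gives $nh=\Omega(tL)=\Omega(\min\{\sqrt{mL},L/h\})$.

\emph{The class $\cD$.} Let $M=\min\{m_0,\log_4(1/(36h))\}$, so that $\min\{m,\ln(1/h)\}=O(M+1)$. If $M<L$, then \eqref{eq:base} is enough. Otherwise take
\[
t=\lfloor\sqrt{M/L}\rfloor\ge1,\qquad\ell=\lfloor M/t\rfloor\ge tL/2 .
\]
Choose $d=\ell t\le M$ central sizes $k_1<\dots<k_d$. Define $s$ on them by $s_{k_1}+\dots+s_{k_j}=4^{j-d}$, and let $v_j(k)=2^{d-j}\,\ind\{k\le k_j\}$. Then $(v_j,v_l)=2^{-|j-l|}$, so the assumptions on the $v_j$ hold. The vector $z$ is nonincreasing, and $0\le z\le3\sqrt h\,2^d\le1/2$. Hence $P^z\in\cD$, and \eqref{eq:general} gives $nh=\Omega(tL)=\Omega(\sqrt{ML})$.

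Combining these bounds with \eqref{eq:base} proves the theorem.
\end{proof}

\paragraph{Interpretation:}
Without an order, the informative voters can hide in any of about $m$ size classes. With an order, they can hide only at one of about $\min\{m,\ln(1/h)\}$ scales. In particular, if $h\ge(\delta/m)^c$ for a constant $c$, the pooled Fisher rule needs $O(L/h)$ voters on $\cD$. Up to a constant, this is the worst-case number for a rule that knows the weights.

\section{Conclusion}\label{sec:conclusion}

Size weights need not be chosen in advance. One profile is enough to exploit them, and the Fisher rule gives up at most a fraction $1/m$ of the information when they are nonnegative. The hypothesis that smaller ballots are more reliable leaves this fraction unchanged. Its value lies in the number of voters, where it reduces the effective number of unknown weights from $m$ to $\min\{m,\ln(1/h)\}$.

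The results have three limits. First, our error bounds hold for every $h$, but the constants $1-1/m$ and $1-2/m$ are shown to be optimal only as $h\to0$. Second, we have not determined the number of voters when weights may be negative. Third, all guarantees assume independent ballots and neutral noise. A wrong answer that attracts voters systematically violates neutrality, and we have not tested on annotation data how the rules behave in that case.

\end{document}
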